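# A short proof of the exact asymptotics of kernel estimators of a density and its derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh (1981) found the leading terms of the bias, the mean squared error and the almost sure error of a class of kernel estimators of the $p$th derivative of a density $f$. This note derives them from first principles, for a bounded kernel of order $r>p$ on $(0,1)$ and at a point where $f$ has $r$ derivatives from the right. The almost sure result, for bandwidths with $\sum_n\exp(-tnh^{2r+1})<\infty$ for all $t>0$, follows from the inequality $e^u\le 1+u+u^2$, $|u|\le1$, and the expectation of a single series. No tail probability is estimated, and Singh's further condition $nh^{3r+1}\to0$ is not needed.

*Key words and phrases.* Kernel estimator, density derivative, bias, mean squared error, almost sure convergence.

## 1. Introduction and preliminaries

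Let $X_1,X_2,\dots$ be independent real observations with density $f$, and fix integers $r>p\ge0$. Take a Borel function $K$ which is zero outside $(0,1)$ and satisfies $|K|\le M<\infty$ and

$$
\frac1{j!}\int y^jK(y)\,dy=\begin{cases}1,&j=p,\\0,&0\le j<r,\ j\ne p.\end{cases}\tag{1.1}
$$

For nonrandom bandwidths $h=h_n>0$ tending to zero, the estimator of $f^{(p)}(x)$ introduced by Singh (1977) is

$$
\hat f^{(p)}(x)=\frac1{nh^{p+1}}\sum_{j=1}^n\xi_j,\qquad \xi_j=\xi_j(x)=K\Big(\frac{X_j-x}{h}\Big).\tag{1.2}
$$

Throughout we write

$$
k_r=\frac1{r!}\int y^rK(y)\,dy,\qquad b=k_rf^{(r)}(x),\qquad v=f(x)\int K^2 .
$$

Singh (1981) expanded the bias and the mean squared error of (1.2), and then showed that $h^{p-r}(\hat f^{(p)}(x)-f^{(p)}(x))\to b$ with probability one under two conditions on $h$. We prove all three results, together with his covariance formulas.

His proof is a chain. An integral remainder formula from Singh (1977) gives the bias, and the bias enters an expansion of the variance. The variance is inserted in Bernstein's inequality (Bennett, 1962), the resulting bound is evaluated using $nh^{3r+1}\to0$, and the Borel–Cantelli lemma is applied. Passing through a tail bound is the usual method; the survey of Wied and Weißbach (2012) identifies it as the common feature of consistency proofs for kernel estimators. The shortest earlier route known to me is of this kind, and it rests on Bernstein's inequality, whose proof requires a bound on the moment generating function over a range of arguments, Markov's inequality and an optimization.

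The simplification offered here is that the tail bound can be skipped. At the scale of the theorem, the moment generating function of $\xi_1$ is needed only at the arguments $sh^r$, which tend to zero. The crudest quadratic bound on the exponential is enough there, and the resulting moments can be summed over $n$ directly. The argument takes two displayed lines and uses nothing about the bias or the limiting variance.

The ingredients are classical. The calculations for the bias and variance are of the standard kind found in Parzen (1962), done here with Peano's remainder, and no novelty is claimed for them. Bounding an exponential moment is the first step of Bernstein's own method. Taking the expectation of a series is the principle behind the first Borel–Cantelli lemma, and I borrow the device from the fourth-moment proof of the strong law in Williams (1991, Section 7.2). The closest work on exponential moments of derivative estimators is the deviation theory of Mokkadem, Pelletier and Worms (2005) and of Mokkadem, Pelletier and Thiam (2006). Lemma 1 of the latter paper finds, for recursive estimators, the exact limit of a normalized logarithmic moment which we need only to bound. None of these results is used below.

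## 2. The results

We write $c_n\sim d_n$ when $c_n/d_n\to1$. Derivatives at $x$ are taken from the right.

**Definition 2.1.** The density $f$ is *$r$-smooth at $x$* if it is $r-1$ times differentiable on some interval $[x,x+\delta)$ and $f^{(r-1)}$ has a finite right derivative $f^{(r)}(x)$ at $x$.

This covers Singh's hypothesis that $f^{(r)}$ exists almost everywhere to the right of $x$ and has $x$ as a right Lebesgue point. If $f^{(r)}(x)$ in that hypothesis is an ordinary derivative, there is nothing to check. If instead $f^{(r)}$ is a version of the derivative of an absolutely continuous $f^{(r-1)}$, then

$$
f^{(r-1)}(x+u)-f^{(r-1)}(x)-uf^{(r)}(x)=\int_x^{x+u}\{f^{(r)}(t)-f^{(r)}(x)\}\,dt=o(u)
$$

by the Lebesgue-point property, which is again Definition 2.1.

The first two theorems come from the change of variable

$$
E\xi_1^m=h\int_0^1K^m(y)f(x+hy)\,dy,\qquad m=1,2.\tag{2.1}
$$

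**Theorem 2.1.** (The bias.) *If $f$ is $r$-smooth at $x$, then*

$$
E\hat f^{(p)}(x)-f^{(p)}(x)=(b+o(1))\,h^{r-p}.\tag{2.2}
$$

**Proof.** Put $R(u)=f(x+u)-\sum_{j=0}^rf^{(j)}(x)u^j/j!$. Then $R^{(j)}(0)=0$ for $j<r$, and $R^{(r-1)}(u)=o(u)$ as $u\downarrow0$. So $r-1$ applications of the mean value theorem give $R(u)=o(u^r)$. By (2.1) and (1.1),

$$
E\hat f^{(p)}(x)=f^{(p)}(x)+bh^{r-p}+h^{-p}\int_0^1K(y)R(hy)\,dy,
$$

and the last term is $o(h^{r-p})$ because $K$ is bounded. $\square$

**Theorem 2.2.** (The mean squared error.) *If $f$ is $r$-smooth at $x$, then*

$$
E\big(\hat f^{(p)}(x)-f^{(p)}(x)\big)^2=(b^2+o(1))\,h^{2(r-p)}+\frac{v+o(1)}{nh^{2p+1}}.\tag{2.3}
$$

**Proof.** Since $f$ is right continuous at $x$, (2.1) gives $h^{-1}E\xi_1^m\to f(x)\int K^m$. Therefore

$$
nh^{2p+1}\operatorname{Var}\hat f^{(p)}(x)=h^{-1}E\xi_1^2-h\,(h^{-1}E\xi_1)^2\to v .
$$

Now add the square of (2.2) to the variance. $\square$

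Singh's expression for the mean squared error, after regrouping, is

$$
b^2h^{2(r-p)}+\frac{v}{nh^{2p+1}}-\frac1n\big(f^{(p)}(x)+bh^{r-p}\big)^2.\tag{2.4}
$$

Its last term is $O(1/n)=o(1/(nh^{2p+1}))$, so (2.4) is always of the form (2.3). When $b\neq0$ and $v\ne0$, the ratio of the mean squared error to (2.4) therefore tends to one, for every sequence $h\to0$. When $b$ or $v$ is zero, (2.3) remains true, but the statement about the ratio can be false (Section 3).

The remaining results use the weaker local condition

$$
P(x<X_1<x+h)=O(h).\tag{2.5}
$$

It holds if $f$ is $r$-smooth at $x$. It also holds at every right Lebesgue point of $f$, and hence at almost every $x$ for an arbitrary density.

**Corollary 2.1.** (The covariance.) *Let $x_1\ne x_2$. If $f$ is $r$-smooth at both points and $b_i=k_rf^{(r)}(x_i)$, then*

$$
\operatorname{Cov}\big(\hat f^{(p)}(x_1),\hat f^{(p)}(x_2)\big)=-\frac1n\prod_{i=1}^2\big\{f^{(p)}(x_i)+(b_i+o(1))h^{r-p}\big\}.
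$$

*If only (2.5) is assumed, at one of the two points, the covariance is $o(1/(nh^{2p+1}))$.*

**Proof.** Once $h\le|x_1-x_2|$ we have $\xi_1(x_1)\xi_1(x_2)=0$, so the covariance equals $-n^{-1}E\hat f^{(p)}(x_1)\,E\hat f^{(p)}(x_2)$. The first assertion now follows from (2.2). For the second, $nh^{2p+1}$ times the absolute value of the covariance is at most $M^2h^{-1}\prod_iP(x_i<X_1<x_i+h)$. One of these probabilities is $O(h)$ and the other tends to zero. $\square$

We come to the almost sure behavior.

**Theorem 2.3.** (The random part of the error.) *Assume (2.5) and*

$$
\sum_{n=1}^\infty\exp(-tnh^{2r+1})<\infty\quad\text{for every }t>0.\tag{2.6}
$$

*Then $D_n=h^{p-r}\big(\hat f^{(p)}(x)-E\hat f^{(p)}(x)\big)\to0$ with probability one.*

**Proof.** Put $a_n=nh^{2r+1}$ and $T_j=\xi_j-E\xi_j$, so that $a_nD_n=h^r\sum_{j=1}^nT_j$. By (2.5), there is a constant $C$ with $ET_1^2\le M^2P(x<X_1<x+h)\le Ch$.

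Fix a real $s\ne0$. For all $n$ from some $n_0$ on, $|sh^rT_1|\le2M|s|h^r\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$ and $ET_1=0$,

$$
Ee^{sa_nD_n}=\big(Ee^{sh^rT_1}\big)^n\le\big(1+Cs^2h^{2r+1}\big)^n\le e^{Cs^2a_n}.
$$

Hence, by (2.6),

$$
E\sum_{n\ge n_0}e^{a_n\{sD_n-(C+1)s^2\}}\le\sum_{n\ge n_0}e^{-s^2a_n}<\infty .
$$

With probability one the random series converges, so its terms are eventually less than one; that is, $sD_n<(C+1)s^2$ eventually. Taking $s=\pm1/m$ gives $\limsup|D_n|\le(C+1)/m$ almost surely for every positive integer $m$. $\square$

Adding Theorems 2.1 and 2.3 gives the exact behavior of the error.

**Corollary 2.2.** (The error.) *If $f$ is $r$-smooth at $x$ and (2.6) holds, then*

$$
h^{p-r}\big(\hat f^{(p)}(x)-f^{(p)}(x)\big)\to k_rf^{(r)}(x)\quad\text{with probability one.}
$$

*In particular, if this limit is not zero, then $\hat f^{(p)}(x)-f^{(p)}(x)\sim k_rf^{(r)}(x)h^{r-p}$ with probability one.*

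## 3. Concluding remarks

For $h=n^{-\alpha}$, Corollary 2.2 covers $0<\alpha<1/(2r+1)$, while Singh's two conditions require $1/(3r+1)<\alpha<1/(2r+1)$. The wider range could also be reached from Bernstein's inequality, by bounding its right side instead of evaluating it. In the proof above the extra condition never arises. The endpoint $\alpha=1/(2r+1)$, which is the order of the bandwidth minimizing (2.3) when $bv\neq0$, does not satisfy (2.6).

Our statements make explicit three conventions that are tacit in Singh (1981). The following examples, which play no part in the proofs, show that none can simply be omitted. In each of them $r=1$, $p=0$, $x=0$, $K=1$ on $(0,1)$, and $f$ is supported on $[0,1]$. Thus $\hat f^{(0)}(0)=N/(nh)$, where $N$ is the number of observations in $(0,h)$.

(i) *Equivalence in the sense of ratios requires nonzero coefficients.* For $f(u)=3(1+u^2)/4$ we have $b=0$, and the bias is $h^2/4$. With $h=n^{-1/6}$ the mean squared error is at least $n^{-2/3}/16$, whereas (2.4) is of order $n^{-5/6}$. For $f(u)=2u$ we have $v=0$. The mean squared error is then $h^2+(1-h^2)/n$ and (2.4) equals $h^2(1-1/n)$, so for $h=n^{-1/2}$ their ratio tends to 2.

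(ii) *Theorem 2.3 requires a local condition on $f$.* Singh's statement lists none, but his proof uses the variance expansion and hence the smoothness hypothesis, which implies (2.5). Take $f(u)=1/(2\sqrt u)$ and $h=n^{-2/7}$. Both of his bandwidth conditions hold. However, $N$ is binomial with parameters $n$ and $n^{-1/7}$, so $D_n=(N-EN)/n^{3/7}$ is asymptotically standard normal.

(iii) *The derivative must be understood in one of the two senses given after Definition 2.1.* Let $f$ be twice the Cantor function. The zero function is a version of $f'$ and has $0$ as a Lebesgue point. Yet for $h=3^{-n}$ the bias is $2^{-n}$, which is not $O(h)$.
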